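# Last-Iterate Convergence of FTRL in Generic Two-Player Games with Observed Moves, with an Application to Multi-Round Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamp, Liebman and Fish proved that Follow-the-Regularized-Leader (FTRL), without optimism, converges in the last iterate in the ultimatum game, and they observed convergence numerically with two rounds of bargaining. We determine which two-player protocols guarantee convergence for generic payoffs. Call a finite extensive form with perfect recall *transparent* if the agent to move always knows the opponent's earlier moves and what the opponent knew when making them. Every game of perfect information is transparent. We assume full feedback, constant learning rates, and regularizers from a class that includes the Euclidean regularizer and dilated entropy. We prove that FTRL converges to a Nash equilibrium for almost all payoffs and all initial conditions if and only if the form is transparent.

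For the Euclidean regularizer, convergence survives payoff ties, provided the opponent is indifferent whenever the mover is. Consequently, Euclidean FTRL converges in alternating-offer bargaining with any finite number of rounds and offers, once each rejection carries a sufficiently small positive cost. Some such hypothesis is necessary. In a cost-free three-round game with a large learning rate, we exhibit an open set of initial strategies from which play never approaches equilibrium. Convergence can also fail in an open set of three-player games of perfect information.

## 1 Introduction

Most negotiations allow counteroffers. An agent who turns down a wage or a price can propose another, and what each side would do later determines what the other concedes now. Such games have many Nash equilibria (NE), often sustained by threats that are never carried out. When both sides learn their strategies online, a basic question is whether play settles on any of them.

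Kamp, Liebman and Fish [1] answered this question for one round. In the normal form ultimatum game, Euclidean FTRL with the zero reference point approaches equilibrium in the last iterate, for every learning rate and all initial strategies. This was unexpected, since the same algorithm cycles in matching pennies and bargaining equilibria are not strict. Their proof follows the largest acceptance threshold in the responder's support, so it is specific to that game. For two rounds they found convergence in simulations, with both credible and non-credible threats in the limit.

This leaves two questions. Does FTRL converge when bargaining lasts for many rounds? What feature of a protocol makes convergence possible without optimism?

Our main result is that **in two-player extensive forms with perfect recall, FTRL converges for almost all payoffs and all initial conditions exactly when each mover knows what the opponent has done and what the opponent knew at the time**. We call these forms transparent. The result assumes full feedback and constant learning rates. It covers the Euclidean regularizer, multiplicative weights, and the other admissible regularizers defined below. The tree may have any finite depth and may contain chance moves. No relation between the two agents' payoffs is required, and the learning rates may be large and unequal.

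Bargaining payoffs are not generic, because many histories end in the same agreement. We therefore also treat ties that leave both agents indifferent. This gives **last-iterate convergence of Euclidean FTRL in alternating-offer bargaining of any finite length, for every discount factor and every sufficiently small positive cost per rejection**. Without such a cost, the same holds for all but finitely many discount factors if offers give each side a positive share.

These conditions cannot simply be dropped. We give a three-round instance of the model in [1], with its regularizer and reference point, in which FTRL oscillates forever. Thus the one-round theorem, which allows every learning rate, does not extend verbatim.

Section 2 discusses earlier work and Section 3 defines the games and the algorithm. Section 4 states the general results, and Section 5 applies them to bargaining. Full proofs are in the appendices.

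## 2 Related Work

Many last-iterate guarantees use optimism, both in zero-sum extensive-form games [2] and beyond [3]. Unmodified FTRL is recurrent or divergent in zero-sum games with an interior equilibrium [4, 5], and in continuous time only strict equilibria are asymptotically stable [6]. It can fail to converge even in constrained optimization [7]. Positive results for economic games include first-price auctions [8] and the bargaining results of [1, 9]. Heymann [10] shows that tie-breaking can decide whether fictitious play converges in an auction.

The closest general results concern continuous time and generic games of perfect information. Cressman and Schlag [11] proved that interior trajectories of the replicator dynamic converge to NE. This is the continuous-time counterpart of the entropic case of our Theorem 1. Xu [12] proved that best-response dynamics converge to a component of NE.

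Euclidean FTRL presents a further difficulty. An agent's behavior at a node depends on the probability with which that agent plays toward the node, so subgames do not evolve on their own. Theorem 5 and Proposition 4 show that this dependence can sustain cycles. Our proof handles it along with discrete steps of any size, chance moves and mutual ties.

Several ingredients have precedents. Transparency is Dalkey's *effectively perfect information* [13], which he introduced to study the existence of pure equilibria. Our condition on ties is a one-move version of the transference of indifference of Marx and Swinkels [14]. Lemma 1 adapts arguments for eliminating dominated strategies [15, 16], including the finite-time elimination that Mertikopoulos and Sandholm prove for non-steep regularizers. Induction over nodes visited infinitely often is familiar from reinforcement learning in trees [17, 18]. The increasing energy in the proof of Theorem 2 is the Fenchel coupling of [16], used as in [5]. The idea that rarely tested threats can survive learning appears in [19] and in the discussion of the experiments in [1].

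## 3 Preliminaries

**Setting.** A *form* is a finite two-player game tree with information sets and perfect recall. Chance moves have positive probabilities, and every information set has at least two actions. A *game* is a form together with a payoff vector $u(z)\in\mathbb R^2$ at each leaf $z$. We write $j$ for the opponent of agent $i$.

A *move* $Ia$ is an action $a$ at an information set $I$ of one of the agents. For a node $v$, let $\sigma_i(v)$ be the list of $i$'s moves before $v$, and let $P(v)$ be the product of the chance probabilities before $v$. Perfect recall says that $\sigma_i$ is constant on each information set of $i$.

**Transparent forms.** A form is *transparent* if both $\sigma_1$ and $\sigma_2$ are constant on every information set. This includes all forms of perfect information, with or without chance moves.

**Ties.** Take a pure strategy profile and an information set that it reaches with positive probability. Change the action at that set alone. This change is a *tie* if the mover's expected payoff stays the same. The tie is *mutual* if the opponent's expected payoff also stays the same. For a fixed form, the *tie-free* payoffs are the complement of finitely many hyperplanes.

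**Strategies.** We use the sequence form [20]. A plan $x_i\in\mathcal X_i$ gives a nonnegative weight to each move of $i$, subject to $\sum_a x_i(Ia)=x_i(I)$. Here $x_i(I)$ is the weight of $i$'s last move before $I$, or $1$ if there is none. Expected payoffs $u_i(x_i,x_j)$ are affine in each plan. A profile is an $\epsilon$-NE if neither agent can gain more than $\epsilon$ by deviating.

**Follow-the-Regularized-Leader.** Agent $i$ has a learning rate $\eta_i>0$ and a regularizer $h_i$. Its *initial conditions* are an arbitrary plan $x_i^{(1)}$ and an arbitrary vector $\alpha_i$, called the reference point, which need not be a plan. With $U_i^{(t)}(x)=\sum_{\tau\le t}u_i(x,x_j^{(\tau)})$, both agents update by

$$x_i^{(t+1)}=\arg\max_{x\in\mathcal X_i}\ \eta_iU_i^{(t)}(x)+\langle\alpha_i,x\rangle-h_i(x).\tag{1}$$

The Euclidean regularizer $h_i(x)=\frac12\|x\|_2^2$ gives the algorithm of [1]. The regret of $i$ at time $t$ is $\max_xU_i^{(t)}(x)-\sum_{\tau\le t}u_i(x^{(\tau)})$.

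**Admissible regularizers.** A regularizer $h$ is *admissible* if it is continuous and strictly convex on $\mathcal X_i$ and there is a constant $C$ such that

$$|h(x)-h(x')|\le C\,x(I)\tag{2}$$

whenever $x$ and $x'$ differ only on moves at or after the agent's information set $I$. There are two main families.

- Every strictly convex Lipschitz function is admissible, since such $x$ and $x'$ satisfy $\|x-x'\|_\infty\le x(I)$. This includes the Euclidean regularizer.
- Every dilated regularizer $\sum_I x(I)\,\psi_I\big(x(I\,\cdot)/x(I)\big)$ [21] is admissible if each $\psi_I$ is continuous and strictly convex on the simplex. Indeed, each term that changes is $O(x(I))$. Negative entropy gives multiplicative weights over reduced pure strategies.

**Alternating-offer bargaining.** The game $\mathcal G^{(n)}$ has $n$ rounds, a finite offer set $\mathcal A\subset[0,1]$, a discount factor $\delta\in(0,1]$ and a rejection cost $\kappa\ge0$. Discounting and fixed costs are the two models of impatience in [22]. A firm proposes first, and a worker responds. An offer is the responder's share of a unit surplus. Before round $n$, the responder either accepts or makes the next offer. In round $n$, the responder accepts or rejects.

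If offer $a$ is accepted in round $k$, the responder gets $\delta^{k-1}a-\kappa(k-1)$ and the proposer gets $\delta^{k-1}(1-a)-\kappa(k-1)$. A final rejection gives both $-\kappa n$. The two-round game of [1] has $\kappa=0$ and $\mathcal A=\{0,\frac1D,\dots,1\}$.

## 4 Last-Iterate Convergence to NE

Our first theorem gives convergence in transparent games. It is proved in Appendix A.

**Theorem 1.** *Suppose two agents use (1) in a transparent game in which every tie is mutual, with admissible regularizers, any learning rates and any initial conditions.*

*(a) The payoffs $u(x^{(t)})$ converge to the payoff vector $u^*$ of a NE.*

*(b) If the game is tie-free, or if both regularizers are Lipschitz, then $x^{(t)}$ converges to a NE.*

*(c) If both regularizers are Lipschitz, then $\sum_t\|u(x^{(t)})-u^*\|_\infty<\infty$, and each agent's regret is bounded above along the run.*

We outline the argument for Lipschitz regularizers. Call a position *explored* if each agent gives it infinite total weight over the run. The agents need not do so at the same times, so an explored position might never be reached. This is the right notion because an agent's feedback at a position depends only on the opponent's plan.

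Suppose two explored moves at one information set lead to different explored payoffs, and take a deepest such set. Below either move, the opponent leaves the explored tree with only finite total weight. The mover's cumulative payoffs from the two explored continuations therefore drift apart without bound. FTRL eventually gives the worse continuations weight zero, so the worse move was not explored after all. Hence the whole explored tree has a single payoff vector. Cumulative payoff differences between plans that stay in it converge, and the regularizer selects one limit among those plans.

The second theorem, proved in Appendix B, shows that transparency is necessary.

**Theorem 2.** *Every form that is not transparent has a nonempty open set of payoffs with the following property. For each of these games there is $\epsilon>0$ such that, for all admissible regularizers and all learning rates, there is a nonempty open set of reference points for which no $x^{(t)}$ with $t\ge2$ is an $\epsilon$-NE, whatever the initial strategies.*

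One information set that hides part of the opponent's history is enough to embed matching pennies in the tree. Since tie-free payoffs have full measure, the two theorems give a characterization.

**Corollary 3.** *Fix a form, admissible regularizers and learning rates. FTRL converges to a NE for almost every payoff assignment and all initial conditions if and only if the form is transparent.*

The restriction to two agents matters. With three, two agents can take turns playing toward a node whose owner never receives feedback. Appendix D uses this to prove the following.

**Proposition 4.** *There is a three-player perfect-information tree with four decision nodes and a nonempty open set of payoffs such that, in each of these games, Euclidean FTRL with learning rate $1$ fails to converge from some initial conditions.*

## 5 Multi-Round Alternating Bargaining

Both results of this section are proved in Appendix C.

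**Theorem 5.** *Consider $\mathcal G^{(3)}$ with $\mathcal A=\{0,0.1,\dots,1\}$, $\delta=0.8$ and $\kappa=0$. Let both agents use the Euclidean regularizer with $\alpha_i=\mathbf 0$ and $\eta_i=160$. There is a nonempty relatively open set of initial strategy profiles from which no $x^{(t)}$ with $t\ge2$ is a $0.05$-NE.*

In this example, the worker accepts a final offer of zero half of the time. The firm is then indifferent between making that offer and accepting a counteroffer of $0.4$, because $0.64\cdot\frac12=0.8\cdot0.4$. The worker is not indifferent. The regularizer resolves the firm's indifference in a way that depends on the weight of its opening offer, and the resulting feedback sustains an oscillation. Once such ties are removed, convergence holds at every horizon.

**Theorem 6.** *Fix $n\ge1$ and a finite offer set $\mathcal A$. Assume one of the following.*

*(i) $\delta\in(0,1]$ is arbitrary and $\kappa>0$ lies outside a finite set determined by $n$, $\mathcal A$ and $\delta$. This includes every sufficiently small $\kappa>0$.*

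*(ii) $\kappa=0$, $\mathcal A\subset(0,1)$, and $\delta$ lies outside a finite set determined by $n$ and $\mathcal A$.*

*Let the agents use (1) in $\mathcal G^{(n)}$ with admissible regularizers, any learning rates and any initial conditions. Then there are a round $k$ and an offer $a$ such that the probability that $a$ is accepted in round $k$ tends to $1$, and this agreement is a NE outcome. If both regularizers are Lipschitz, and in particular if they are Euclidean, $x^{(t)}$ converges to a NE.*

**Threats.** The proof of Theorem 1 identifies the limiting payoffs as the backward-induction payoffs of the explored tree. Learning is thus subgame perfect in a game pruned by the agents' own play. Any departure from subgame-perfect payoffs in the full game is due to moves that received only finite total weight. Under our hypotheses, this makes precise the explanation of non-credible threats suggested in [1].

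**Limitations.** We prove no convergence rate, and we do not treat decreasing learning rates or bandit feedback. Theorem 6 does not cover cost-free bargaining with zero offers, and it does not subsume the result of [1] for threshold strategies. Theorem 5 uses a large learning rate and a special discount factor. It does not rule out convergence in the cost-free game for small learning rates or generic discount factors.

## A FTRL Converges in Transparent Games

We rewrite the game as a tree of moves, prove four lemmas, and then prove Theorem 1. Adding a linear function to a regularizer preserves admissibility and the Lipschitz property, so in this appendix we take $\alpha_i=\mathbf 0$.

### A.1 Set-up and the Move Tree

**Claim 1.** *In any game, if the iterates of (1) converge to $x^*$, then $x^*$ is a NE.*

*Proof.* The objective in (1), divided by $\eta_it$, converges uniformly to $u_i(\cdot,x_j^*)$. Hence $x_i^*$ maximizes $u_i(\cdot,x_j^*)$. ∎

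Now assume the form is transparent.

**Claim 2.** *All nodes of an information set are preceded by the same moves in the same order.*

*Proof.* The set of preceding moves is the same by transparency. If $Ja$ and $Kb$ are two of them, then $Ja$ comes first exactly when it belongs to $\sigma_1(K)$ or $\sigma_2(K)$. This does not depend on the node. ∎

The *move tree* has as its vertices a root $\varnothing$, the information sets and the moves. The parent of $Ia$ is $I$. The parent of $I$ is the last move before it, or $\varnothing$ if there is none. Write $e\succeq v$ if $e$ is at or below $v$.

For a vertex $v$, let $x_i(v)$ be the weight of $i$'s last move at or above $v$, or $1$ if there is none. If $I$ belongs to $i$, then

$$x_i(I)=\sum_ax_i(Ia),\qquad x_j(Ia)=x_j(I).$$

Each information set has the same two weights as its parent. In particular, weights do not increase down the tree.

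For a move $e$, let $\pi(e)$ be the sum of $P(z)u(z)$ over the leaves $z$ whose last move is $e$. Define $\pi(\varnothing)$ in the same way from the leaves preceded by no move. Set

$$u^v(x)=\sum_{e\succeq v}\pi(e)\,x_1(e)\,x_2(e),\qquad \Pi=\sum_e\|\pi(e)\|_\infty,$$

where $e$ ranges over moves and the root. Claim 2 gives $u=u^\varnothing$.

A *continuation* $s$ of agent $i$ at $v$ chooses one move at each information set of $i$ at or below $v$. For $e\succeq v$, put $s(e)=1$ if $s$ chooses all of $i$'s moves after $v$ up to and including $e$, and $s(e)=0$ otherwise. Given a plan $x_i$, sample these choices independently from a behavioral strategy that induces $x_i$, and multiply the probabilities by $x_i(v)$. This gives weights $\mu(s)\ge0$ with

$$\sum_s\mu(s)=x_i(v),\qquad x_i(e)=\sum_s\mu(s)\,s(e)\quad\text{for all }e\succeq v.\tag{3}$$

We write $\mu^{(t)}$ for the weights obtained from $x_i^{(t)}$.

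**Lemma 1.** *Let $s,s'$ be continuations of $i$ at its information set $I$, and suppose*

$$G^{(t)}:=\sum_{\tau\le t}\big[u_i^I(s',x_j^{(\tau)})-u_i^I(s,x_j^{(\tau)})\big]\to\infty.$$

*Then $\mu^{(t)}(s)\le\epsilon_t\,x_i^{(t)}(I)$ for some $\epsilon_t\to0$. If $h_i$ is Lipschitz, then $\mu^{(t)}(s)=0$ for all large $t$.*

*Proof.* Let $x=x_i^{(t+1)}$ and $\mu=\mu^{(t+1)}(s)$. Transfer the weight $\mu$ from $s$ to $s'$ in (3). This gives a plan $x'$ that differs from $x$ only at or after $I$, with $\|x'-x\|_\infty\le\mu$. Optimality of $x$ gives

$$\eta_i\,\mu\,G^{(t)}\le h_i(x')-h_i(x).$$

By (2), the right side is at most $Cx(I)$, which proves the first assertion. If $h_i$ is $L$-Lipschitz in the maximum norm, the right side is at most $L\mu$. Then $\mu=0$ whenever $\eta_iG^{(t)}>L$. ∎

### A.2 The Explored Tree

Fix a run and let $N_k^{(t)}(v)=\sum_{\tau\le t}x_k^{(\tau)}(v)$. A vertex $v$ is *explored* if $N_k^{(t)}(v)\to\infty$ for both $k=1,2$. The identities for the weights give three facts.

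- The root is explored, and so is every ancestor of an explored vertex.
- All children of the root or of an explored move are explored.
- An explored information set has an explored move. Each of its unexplored moves has summable weight for the mover.

Define $B(v)\in\mathbb R^2$ on explored vertices by backward induction. For a move or the root, put

$$B(e)=\pi(e)+\sum_{J\text{ child of }e}B(J).$$

At an information set $I$ of agent $i$, select an explored move $e$ with the largest $B_i(e)$ and put $B(I)=B(e)$. A move $e$ at an explored set $I$ is *good* if it is explored and $B(e)=B(I)$. The other moves at explored sets are *bad*.

**Claim 3.** *Suppose every tie is mutual. If $e$ is an explored bad move of $i$ at $I$, then $B_i(e)<B_i(I)$. In a tie-free game, every explored information set has exactly one good move.*

*Proof.* Let $e,e'$ be distinct explored moves at $I$. Take a pure profile that makes all moves above $I$, chooses $e$ at $I$, and makes the selected moves at explored sets below $I$. It reaches $I$ with positive probability. Switching from $e$ to $e'$ changes the payoff vector by $B(e')-B(e)$. So if $B_i(e)=B_i(e')$, the switch is a tie, and mutuality gives $B(e)=B(e')$. Both assertions follow. ∎

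Let $v$ be the root or an explored move. Its *core* consists of the vertices reached by descending from $v$ using only good moves after $v$. An *exit* of $v$ is a bad move at an information set in this core. Let $E_k^v(x_k)$ be the sum of $x_k(d)$ over the exits $d$ of $v$ that belong to $k$.

A continuation $s$ at $v$ is *faithful* if $s(d)=0$ for each of its owner's exits $d$. Faithful continuations exist, since one can always choose good moves at explored sets. By (3), the unfaithful continuations of $k$ have total weight at most $E_k^v(x_k)$.

**Lemma 2.** *If $s_1,s_2$ are faithful at $v$, then $u^v(s_1,s_2)=B(v)$. If $s$ is a faithful continuation of $i$ at $v$, then for every plan $x_j$,*

$$|u_i^v(s,x_j)-B_i(v)\,x_j(v)|\le2\Pi\,E_j^v(x_j).\tag{4}$$

*Proof.* The path from $v$ to a vertex outside the core contains an exit, whose owner gives it weight zero. So $s_1s_2$ vanishes outside the core. At each information set with $s_1s_2=1$, exactly one move has $s_1s_2=1$, and that move is good. The recursion defining $B$ now gives $u^v(s_1,s_2)=B(v)$.

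For (4), decompose $x_j$ at $v$ using (3). Each faithful continuation gives payoff $B_i(v)$ against $s$, and each other continuation gives a payoff within $2\Pi$ of that. ∎

Call a nonnegative sequence $z_t$ *negligible for $k$ at $I$* if

$$z_t\le\epsilon_t\,x_k^{(t)}(I)+\gamma_t$$

for nonnegative sequences with $\epsilon_t\to0$ and $\sum_t\gamma_t<\infty$. Negligible sequences tend to zero, are closed under finite sums, and remain negligible at every ancestor of $I$. If $I$ is explored, they satisfy $\sum_{\tau\le t}z_\tau=o(N_k^{(t)}(I))$.

**Lemma 3.** *Under the hypotheses of Theorem 1, let $e$ be a bad move of $i$ at $I$. Then $x_i^{(t)}(e)$ is negligible for $i$ at $I$. If both regularizers are Lipschitz, it is summable.*

*Proof.* We use induction from the bottom of the tree, for both agents at once. If $e$ is unexplored, its weight is summable. Otherwise, let $g$ be a good move at $I$. By Claim 3, $B_i(g)>B_i(e)$.

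For $v\in\{e,g\}$, the exits of $v$ are bad moves at information sets strictly below $I$. By induction, $E_k^v(x_k^{(t)})$ is negligible for $k$ at $I$, for both $k$. In particular,

$$\sum_{\tau\le t}E_j^v(x_j^{(\tau)})=o\big(N_j^{(t)}(I)\big).$$

Let $s$ be any continuation of $i$ at $I$ that chooses $e$ and is faithful at $e$. Let $s'$ be one that chooses $g$ and is faithful at $g$. Since $x_j(e)=x_j(g)=x_j(I)$, summing (4) over time gives

$$\sum_{\tau\le t}\big[u_i^I(s',x_j^{(\tau)})-u_i^I(s,x_j^{(\tau)})\big]=\big(B_i(g)-B_i(e)+o(1)\big)N_j^{(t)}(I)\to\infty.$$

By Lemma 1, each of the finitely many such $s$ has negligible weight. The other continuations that choose $e$ have total weight at most $E_i^e(x_i^{(t)})$, which is also negligible. Together these weights add up to $x_i^{(t)}(e)$.

In the Lipschitz case, the weights in the first group are eventually zero, and $E_i^e(x_i^{(t)})$ is summable by induction. ∎

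### A.3 Convergence to NE

**Lemma 4.** *There is a function $\omega$, depending only on $h_i$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$ and with the following property. Suppose $\ell$ is affine, $f,g\in\mathcal X_i$, $0\le\epsilon\le\frac12$, and $x=(1-\epsilon)f+\epsilon g$ maximizes $\ell-h_i$. Then $f$ maximizes $\ell-h_i$ up to an additive error $\omega(\epsilon)$.*

*Proof.* For any $f'\in\mathcal X_i$, optimality of $x$ gives

$$\ell(f)-\ell(f')\ge\frac{h_i(x)-h_i((1-\epsilon)f'+\epsilon g)}{1-\epsilon}.$$

Since $h_i$ is bounded and uniformly continuous, the right side tends to $h_i(f)-h_i(f')$ uniformly as $\epsilon\to0$. ∎

**Proof of Theorem 1.** Put $u^*=B(\varnothing)$ and $\beta_t=E_1^\varnothing(x_1^{(t)})+E_2^\varnothing(x_2^{(t)})$. By Lemma 3, $\beta_t\to0$, and $\sum_t\beta_t<\infty$ in the Lipschitz case. Continuations at the root are pure strategies.

*Parts (a) and (c).* Decomposing both plans and using Lemma 2 gives

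$$\|u(x^{(t)})-u^*\|_\infty\le2\Pi\beta_t.\tag{5}$$

Let $n_i$ be the number of pure strategies of $i$. For large $t$, some faithful strategy $s$ has weight at least $1/(2n_i)$ in $x_i^{(t+1)}$. Transferring its weight to a maximizer of $U_i^{(t)}$ cannot increase the objective in (1). Since $h_i$ is bounded, $\max U_i^{(t)}\le U_i^{(t)}(s)+O(1)$. By (4),

$$\max_xU_i^{(t)}(x)\le t\,u_i^*+2\Pi\sum_{\tau\le t}\beta_\tau+O(1).\tag{6}$$

Let $\bar x$ be a limit point of the time averages of play. It gives zero weight to all exits of the root, so $u(\bar x)=u^*$. Dividing (6) by $t$ gives $\max_xu_i(x,\bar x_j)\le u_i^*$. Thus $\bar x$ is a NE, and (5) proves (a). When $\beta_t$ is summable, (5) and (6) prove (c).

*Part (b).* We first find a nonempty set $S$ of pure strategies of $i$ with two properties:

1. The weight of $x_i^{(t)}$ on strategies outside $S$ tends to zero.
2. $U_i^{(t)}(s)-U_i^{(t)}(s')$ converges to a finite limit for all $s,s'\in S$.

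In the Lipschitz case, let $S$ be the faithful strategies. The first property follows from $\beta_t\to0$. The second follows from (4) and the summability of $\beta_t$.

In the tie-free case, let $S$ be the strategies with $s(d)=0$ for every bad move $d$ of $i$, anywhere in the tree. Lemma 3 gives the first property. For the second, note that

$$u_i(s,x_j)-u_i(s',x_j)=\sum_e\pi_i(e)\,\big(s(e)-s'(e)\big)\,x_j(e).$$

It suffices to show that $x_j^{(t)}(e)$ is summable whenever $s(e)\ne s'(e)$.

In that case there is an information set $I$ of $i$ above $e$, with $s(I)=s'(I)=1$, at which $s$ and $s'$ choose different moves. An explored set has only one good move, so $I$ is unexplored. The first unexplored vertex on the path to $I$ is a move $d$ at an explored set, and is therefore bad. Since $s(d)=1$, it must belong to $j$. Hence $x_j^{(t)}(d)$ is summable, and $x_j^{(t)}(e)\le x_j^{(t)}(d)$.

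To conclude in either case, let $F$ be the convex hull of the plans in $S$. By the first property,

$$x_i^{(t+1)}=(1-\epsilon_t)f_t+\epsilon_tg_t$$

with $f_t\in F$, $g_t\in\mathcal X_i$ and $\epsilon_t\to0$. Fix $s_0\in S$. By the second property, $\eta_i\big(U_i^{(t)}-U_i^{(t)}(s_0)\big)$ converges uniformly on $F$ to an affine function $\ell$. By Lemma 4, every limit point of $f_t$ maximizes $\ell-h_i$ on $F$. That maximizer is unique by strict convexity, so $x_i^{(t)}$ converges. This holds for both agents, and the limit is a NE by Claim 1. ∎

## B Transparency Is Necessary

**Proof of Theorem 2.** We embed a $2\times2$ game, analyze FTRL on it, and show that the full dynamics stay close to that analysis.

*Step 1: Designated moves.* Say that an information set $I$ of agent 1 contains nodes $v,v'$ with $\sigma:=\sigma_2(v)\ne\sigma':=\sigma_2(v')$. By perfect recall, these lists differ as sets. We may assume that $\sigma'$ contains a move not in $\sigma$.

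If $\sigma'$ and $\sigma$ contain different moves $Jc$ and $Jd$ at a common information set $J$, perfect recall implies that there is only one such $J$. Otherwise, let $Jc$ be any move in $\sigma'$ but not in $\sigma$, and let $d$ be another action at $J$.

For agent 2, *designate* $Jc$, $Jd$ and one move at every other information set, in agreement with $\sigma$ and $\sigma'$. For agent 1, designate two moves $Ia,Ib$ and one move at every other information set, in agreement with $\sigma_1(I)$.

For each agent, the plans that use only designated moves form a segment. Parametrize the segments by $p=x_1(Ia)$ and $q=x_2(Jc)$ in $[0,1]$. On agent 2's segment, $\sigma'$ has weight $q$. The weight of $\sigma$ is $1-q$ in the first case above and $1$ in the second.

*Step 2: Payoffs.* Define $\phi$ on leaves by the table, and let it be zero elsewhere.

| Leaf follows | $a$ at $v$ | $b$ at $v$ | $a$ at $v'$ | $b$ at $v'$ |
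|---|---|---|---|---|
| $\phi$ | $1/P(v)$ | $-1/P(v)$ | $-2/P(v')$ | $2/P(v')$ |

Give the agents payoffs $(\phi,-\phi)$. Then subtract $K>2\max|\phi|$ from an agent's payoff at every leaf preceded by one of its own undesignated moves.

For a pure strategy $s$, let $\hat s$ be obtained by replacing every undesignated choice by a designated one. Fix pure choices of the opponent and of chance. Either $s$ and $\hat s$ reach the same leaf, or only $s$ pays the penalty and does strictly worse. Therefore

$$u_i(\hat s,x_j)\ge u_i(s,x_j)\quad\text{for all }x_j,\tag{7}$$

and this remains true for all nearby payoffs.

On the segments, $u_1=-u_2=(2p-1)(1-kq)$ with $k\in\{2,3\}$. So for all nearby payoffs,

$$\partial_pu_1=-c_1(q-q^*),\qquad\partial_qu_2=c_2(p-p^*),$$

where $c_1,c_2>0$ and $(p^*,q^*)\in(0,1)^2$. This point is the unique equilibrium of the $2\times2$ game.

Fix any payoffs in this neighborhood, and fix a closed square $Z\subset(0,1)^2$ with $(p^*,q^*)$ in its interior. By compactness, there is $\epsilon>0$ such that at every point of $[0,1]^2\setminus Z$ some agent can gain at least $2\epsilon$.

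*Step 3: The planar dynamics.* Regard $h_i$ as a function on its segment. For $y\in\mathbb R^2$, let $Q(y)=(Q_1(y_1),Q_2(y_2))$, where $Q_i(y_i)$ maximizes $y_i\zeta-h_i(\zeta)$ over $\zeta\in[0,1]$. Each $Q_i$ is continuous, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Hence $Q^{-1}(Z)$ is compact. FTRL on the segments iterates the uniformly continuous map

$$T(y)=\big(y_1-\eta_1c_1(Q_2(y_2)-q^*),\ \ y_2+\eta_2c_2(Q_1(y_1)-p^*)\big).$$

Define

$$\Phi(y)=\frac{\max_p[y_1(p-p^*)-h_1(p)]}{\eta_1c_1}+\frac{\max_q[y_2(q-q^*)-h_2(q)]}{\eta_2c_2}.$$

This function is Lipschitz and tends to infinity with $\|y\|$. If we evaluate the two maximands in $\Phi(Ty)$ at $Q(y)$, the cross terms cancel and we obtain $\Phi(y)$. Thus $\Phi(Ty)\ge\Phi(y)$, with equality only if $Q(Ty)=Q(y)$.

Let $\Phi_0$ be the maximum of $\Phi$ on $Q^{-1}(Z)$. If $\Phi$ is constant along a forward orbit, then so is $Q$, and Claim 1 gives $Q=(p^*,q^*)$ on that orbit. Consequently, if $\Phi(y)>\Phi_0$, then $\Phi(T^my)>\Phi(y)$ for all large $m$.

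*Step 4: The full dynamics.* For $t\ge2$, let $\ell_i^{(t)}$ be the affine part of the objective maximized by $x_i^{(t)}$. Let $y_i^{(t)}$ be its slope along $i$'s segment. The increments of $y^{(t)}$ are bounded, so $\Phi(y^{(t)})$ changes by at most some $H$ per step, where $H$ does not depend on the initial conditions.

The set $A=\{y:\Phi_0+1\le\Phi(y)\le\Phi_0+1+H\}$ is compact. The open sets $\{y:\Phi(T^my)>\Phi(y)\}$ increase with $m$ and cover $A$. Hence there are $m$ and $\gamma\in(0,1)$ with

$$\Phi(T^my)\ge\Phi(y)+\gamma\quad\text{for all }y\in A.\tag{8}$$

Given $M>0$, consider the reference points satisfying both of the following conditions.

- $\Phi(y^{(2)})>\Phi_0+1$ for all initial strategies.
- $\langle\alpha_i,\hat s-s\rangle>M$ for every pure strategy $s$ whose plan is off the segment.

This set is open. It is nonempty because we can first make $\alpha_1(Ia)$ large and then make the undesignated coordinates very negative, which does not affect $y^{(2)}$.

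By (7), $\ell_i^{(t)}(\hat s)-\ell_i^{(t)}(s)>M$ for all such $s$ and all $t\ge2$. Transferring all their weight to the corresponding $\hat s$ shows that their total weight in $x_i^{(t)}$ is at most $(\max h_i-\min h_i)/M$.

By Lemma 4, the normalized remaining part of $x_i^{(t)}$ nearly maximizes the objective on the segment. Near-maximizers are close to the maximizer, uniformly in the affine term. Indeed, if $f$ is optimal up to $\omega$ and $f^*$ is optimal, comparison with their midpoint gives

$$\tfrac12h_i(f)+\tfrac12h_i(f^*)-h_i\big(\tfrac12f+\tfrac12f^*\big)\le\tfrac12\omega,$$

and the left side is continuous and positive when $f\ne f^*$. Thus, uniformly in $t\ge2$ as $M\to\infty$,

$$x^{(t)}=Q(y^{(t)})+o(1),\qquad y^{(t+1)}=T(y^{(t)})+o(1).$$

Take $M$ large enough that, over any $m$ steps, the value of $\Phi$ on the true orbit stays within $\gamma$ of its value on the $T$-orbit with the same starting point.

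Suppose $\Phi(y^{(t)})\ge\Phi_0+1$. If $y^{(t)}\notin A$, the same bound holds at time $t+1$. If $y^{(t)}\in A$, then $\Phi$ stays above $\Phi_0$ for $m$ steps, and by (8) the bound holds again at time $t+m$. By induction, $Q(y^{(t)})\notin Z$ for every $t\ge2$. For large $M$, some agent can therefore gain more than $\epsilon$ at every such $x^{(t)}$. ∎

## C Proofs for Alternating Bargaining

### C.1 A Cycle in Three Rounds

For the Euclidean regularizer, write the objective in (1), up to a constant, as $\sum_e\big(y(e)x(e)-\frac12x(e)^2\big)$. We call $y(e)$ the *score* of move $e$. Define recursively

$$\lambda(e)=y(e)-x(e)+\sum_J\max_b\lambda(Jb),\tag{9}$$

where $J$ ranges over the same agent's information sets at which its last move was $e$. A plan maximizes a concave objective exactly when it maximizes the linearization at that plan. By backward induction, $x$ is therefore optimal exactly when every move of positive weight maximizes $\lambda$ at its information set.

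**Proof of Theorem 5.** Let $a,b,c$ denote the three successive offers. The firm's moves are $a$, $aA_b$ (accept $b$) and $aR_bc$ (reject $b$ and offer $c$). The worker's moves are $A_a$, $R_ab$, and the final responses $R_abA_c$ and $R_abR_c$. In each step, a score increases by $160$ times the following gain. Final rejections gain zero.

| Firm's move | Gain | Worker's move | Gain |
|---|---|---|---|
| $a$ | $(1-a)\,x_w(A_a)$ | $A_a$ | $a\,x_f(a)$ |
| $aA_b$ | $0.8b\,x_w(R_ab)$ | $R_ab$ | $0.8(1-b)\,x_f(aA_b)$ |
| $aR_bc$ | $0.64(1-c)\,x_w(R_abA_c)$ | $R_abA_c$ | $0.64c\,x_f(aR_bc)$ |

Call $(a,b)=(0.4,0.4)$ the *special history*, and put $r=77/150$.

*Strategies on the cycle.* The firm's plan $X(m)$ offers $0.4$ with probability $m$ and $0.5$ otherwise. It accepts $b\ge0.6$ and answers $b\le0.5$ with $c=0$, except at the special history. There it puts weight $\xi(m)=\min\{m,(m+r)/2\}$ on accepting and weight $m-\xi(m)$ on $c=0$.

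The worker's plan $Y(p)$ answers $a\le0.3$ with $b=0$ and accepts $a\ge0.5$. It answers $a=0.4$ with $b=0.4$ with probability $p$, and otherwise accepts. It accepts every final offer with probability $\frac12$.

*Initial strategies.* At time 1, the firm offers $0.4$ with probability $0.1$ and each other amount with probability $0.09$. It accepts $b=0$ after $a\le0.3$, and it accepts at the special history with probability $\varphi$. In all remaining cases it offers $c=0$.

At time 1, the worker answers each $a\notin\{0.4,0.5\}$ with $b=0$ and then rejects everything. For $a\in\{0.4,0.5\}$, it makes each counteroffer with probability $0.05$, except that the special counteroffer has probability $0.175$. It accepts with the remaining probability. After these two values of $a$ and a counteroffer $b\le0.5$, it accepts $c=0$, but only with probability $\theta$ at the special history. It rejects all other final offers.

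Choose $\theta\approx0.471$ and $\varphi\approx0.634$ so that

$$8.96-17.92\,\theta=r,\qquad7.68\,\varphi-6.4=\tfrac{61}{14}-5.888.$$

We compute the update under the inductive assumption that all play from time 2 onward has had the form $(X(m),Y(p))$.

*The worker's update.* The firm makes only the final offer $0$, so all final-response scores are zero. The worker splits evenly at each of the eleven final information sets after a counteroffer, and (9) becomes

$$\lambda(R_ab)=y(R_ab)-6.5\,x_w(R_ab),\qquad\lambda(A_a)=y(A_a)-x_w(A_a).$$

For $a\le0.3$, the scores stay at $y(R_a0)=11.52$, $y(A_a)=14.4a\le4.32$, and zero for other counteroffers. Since $11.52-6.5>4.32$, the worker counters with $0$.

For $a\ge0.4$, acceptance initially leads every non-special counteroffer by at least $6.4$. This lead never falls, since their gains are at least $0.4x_f(a)$ and at most $0.32x_f(a)$, respectively. Those counteroffers therefore receive zero weight.

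With $W=y(R_{0.4}0.4)-y(A_{0.4})$, the worker thus plays $Y(p)$, where

$$p=(1+W)/7.5,\quad\text{clipped to }[0,1].\tag{10}$$

*The firm's update.* Consider a non-special history with $a\in\{0.4,0.5\}$. Accepting has score $6.4b$, offering $c=0$ has score $5.12$ if $b\le0.5$, and all other scores are zero. These scores do not change. The move prescribed by $X(m)$ leads by at least $1.92>1$, so it receives all available weight.

At the special history, accepting starts with score $8.96$, offering $c=0$ starts with $8.96-r$, and other final offers start with zero. The first two both gain $0.32p$, and the others gain $0.32(1-c)p$. So the lead $r$ of acceptance over $c=0$ is constant, and the other final offers are never used. By (9), acceptance has weight $\xi(m)$.

Let $S_a$ be the score of offer $a$ plus the sum of the highest scores at the eleven information sets that follow it. Initially,

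$$S_{0.4}=31.2+60.16=91.36,\qquad S_{0.5}=36+56.32=92.32,$$

and $S_a=0$ for other $a$. Subsequently $S_{0.5}$ gains $0.5$ per step, while each $S_a$ with $a\notin\{0.4,0.5\}$ gains at most $0.4$. At $X(m)$,

$$\lambda(0.4)=S_{0.4}-11m-\xi(m),\qquad\lambda(0.5)=S_{0.5}-12(1-m),$$

and every other offer has $\lambda(a)=S_a<S_{0.5}-12$. With $F=S_{0.4}-S_{0.5}$, the firm therefore plays $X(m)$, where

$$m=\frac{F+12}{24}\ \text{ if this lies in }(0,r),\qquad m=1\ \text{ if }F\ge12.\tag{11}$$

*The cycle.* The table of gains gives

$$F\leftarrow F+16-44.8\,p,\qquad W\leftarrow W+76.8\,\xi(m)-64\,m.\tag{12}$$

The increment of $W$ is $5.888$ at $m=0.46<r$, and it is $38.4r-25.6=-5.888$ at $m=1$. By (10)–(12), play from time 2 alternates between two states.

| Time | $F$ | $W$ | $m$ | $p$ | Firm's payoff | Available by deviating |
|---|---|---|---|---|---|---|
| Even | $-0.96$ | $\frac{61}{14}-5.888$ | $0.46$ | $0$ | $0.546$ | $0.6$ |
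| Odd | $15.04$ | $\frac{61}{14}$ | $1$ | $\frac57$ | $0.4$ | $0.5$ |

Neither state is a $0.05$-NE.

*Nearby initial strategies.* A small change in the initial strategies changes all initial scores, including the lead $r$, by a small amount. The strict leads used above persist. So do the inequalities $m<r$ and $W<-1$ at even times and $F>12$ at odd times, as long as $(F,W)$ stays near the cycle.

The score for accepting $c=0$ remains exactly zero. The scores for accepting $c>0$ may become small positive constants, but they never change afterward. This shifts (10) by a small constant near $p=\frac57$. It also changes the acceptance probabilities for $c>0$ only slightly, since every counteroffer in use has weight $1$ or close to $\frac57$. Those final offers thus still gain less than $c=0$.

Near the even state, two steps therefore act by an affine map whose constant term is close to the unperturbed one. Its linear part is

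$$\Delta W'=\Delta W+\tfrac8{15}\Delta F,\qquad\Delta F'=\Delta F-\tfrac{448}{75}\Delta W'.$$

The determinant is $1$ and the trace is $2-\frac{3584}{1125}\in(-2,2)$. Hence the linear part is conjugate to a nontrivial rotation. The affine map has a unique fixed point near the even state, and orbits that start sufficiently close stay close forever. The firm's gain from deviating remains above $0.05$. ∎

### C.2 Convergence at Every Horizon

**Proof of Theorem 6.** An *outcome* is either a round together with an accepted offer, or disagreement. We first show that, outside the stated finite sets, each agent gets different payoffs from different outcomes.

Different agreements in the same round give different payoffs because $\delta>0$. In case (i), any other pair of outcomes involves different numbers of rejections. An agent is therefore indifferent between them for at most one $\kappa$. In case (ii), every agreement is strictly better than disagreement for both agents. Indifference between agreements in different rounds has the form $\delta^ka=\delta^lb$ with $k\ne l$ and $a,b>0$, which holds for at most one $\delta>0$. There are finitely many pairs of outcomes, so finitely many values are excluded.

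There are no chance moves, so each pure profile yields one outcome. A tie must leave that outcome unchanged and is therefore mutual. Theorem 1 applies.

By Lemma 2, all faithful pairs of pure strategies have the same payoffs, and hence the same outcome. Their total probability tends to $1$ by Lemma 3. The NE $\bar x$ in the proof of Theorem 1 has this outcome with probability one. The outcome cannot be disagreement, because the last responder would gain by accepting every final offer. Finally, convergence of the strategies for Lipschitz regularizers is Theorem 1(b). ∎

## D Three Agents

**Proof of Proposition 4.** Agents 1, 2 and 1, in that order, choose whether to stop or continue. If all continue, agent 3 chooses between two leaves. In order of appearance, the five leaves have payoffs

$$u_1=(0,-2,6,5,7),\qquad u_2=(1,0,-6,25,27),\qquad u_3=(1,2,3,4,5).$$

Let $m$ and $k$ be agent 1's weights on continuing at its first and second nodes. Let $p$ be agent 2's probability of continuing. Define three score differences:

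- $r$ is the lead of stopping over continuing at agent 1's second node.
- $F$ is agent 1's total score for continuing and then stopping, minus its score for stopping at once.
- $W$ is agent 2's score for continuing minus its score for stopping.

Reference points can produce any scores at time 2. Choose $r=\frac12$, $F=W=0$, and equal scores for agent 3.

By (9), $k=\max\{0,m-r\}/2$, and $p$ equals $(1+W)/2$ clipped to $[0,1]$. Also, $m=(F+1)/3$ when this lies in $(0,r)$, and $m=1$ when $F\ge\frac74$. Agent 3's scores do not change while $pk=0$. Its equal mixture makes agent 1 indifferent at the second node, so $r$ does not change either. The remaining updates are

$$F\leftarrow F+8p-2,\qquad W\leftarrow W+32k-6m.$$

At $(F,W)=(0,0)$, we have $(m,k,p)=(\frac13,0,\frac12)$, and the next state is $(2,-2)$. There $(m,k,p)=(1,\frac14,0)$, and the next state is $(0,0)$. Both states have $pk=0$, so this is an orbit of period two.

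For nearby payoffs, choose agent 3's mixture to preserve agent 1's indifference. Then choose the first state's $p$ and $m$, near $\frac12$ and $\frac13$, so that the two increments of $F$ cancel and the two increments of $W$ cancel. Each choice solves one linear equation with a nonzero coefficient. The strict inequalities $\frac13<r$, $2>\frac74$ and $-2<-1$ persist, so an orbit of period two persists as well. ∎
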